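# Convex Doubly-Robust Kernel Machines With Missing Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Goldberg introduced a doubly-robust kernel machine for missing responses under the quadratic loss, and left open its extension to other convex losses. We construct a doubly-robust kernel machine for general convex losses, computed by convex programming. We prove an oracle inequality that needs neither a correct model nor a lower bound on the propensity score, and we derive universal consistency and learning rates from it. If the propensity and outcome models have errors $\epsilon_1$ and $\epsilon_2$, the excess risk is bounded by the complete-data rate plus $\epsilon_1\min(\epsilon_1,\epsilon_2)$, which improves on the usual product of errors. When the propensity score has a polynomial lower tail, we determine the minimax rate for the absolute loss jointly in the sample size and the two errors. The proposed machine attains this rate.

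## 1. Introduction

We study prediction from a sample in which the covariates are always recorded but some responses are not. One example is the Los Angeles homeless survey (Kriegler and Berk, 2010), where census variables are available for every tract and counts only for the visited tracts. In that survey the inclusion probabilities were set by design. Often they are not. When a laboratory test is ordered at a physician's discretion, the probability of seeing its result has to be modeled, and for some patients it is nearly zero.

Two working models are commonly used for such data. A model for the propensity score is used to weight the complete cases, and a model for the response is used to impute the others. Augmented inverse probability weighting (Robins, Rotnitzky and Zhao, 1994) combines them, and remains valid if one of the two is correct.

Liu and Goldberg (2018) brought this idea to kernel machines. Their main result (Theorem 4.2 and Corollary 4.2) concerns the quadratic loss. It assumes a propensity score bounded away from zero, an entropy bound with exponent $2p$, and a root-$n$ consistent estimator in one of the two models. It gives universal consistency and, for approximation exponent $\gamma$, at best the rate $n^{-\gamma/\{(2p+2)(\gamma+1)\}}$. Other losses are left as an open question, because the augmented loss need not be convex.

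We first propose a kernel machine that answers this question. Its augmentation term is nonnegative and convex, and it does not give an unbiased estimate of the risk. Among the functions that fit the weighted complete cases almost optimally, the machine chooses the one that agrees best with the outcome model. Its excess risk is of order
$$n^{-\beta}+\epsilon_1\min(\epsilon_1,\epsilon_2),\qquad \beta=\frac{\gamma}{\gamma(2-p)+p},$$
and for the quadratic loss $\beta$ improves to $\gamma/(\gamma+p)$. Both exponents are more than twice that of Liu and Goldberg. The errors $\epsilon_1,\epsilon_2$ need not be known, and the propensity score may vanish.

We then find the optimal rate when the propensity score $\pi$ satisfies $\mathrm P(\pi(X)\le x)\lesssim x^\kappa$. For $\kappa>1$ and $r_n=n^{-\beta}$, the same machine attains
$$\min\{r_n,\epsilon_2\}+\min\Big\{\epsilon_1^2,\ \epsilon_1\epsilon_2,\ r_n^{\frac{\kappa}{\kappa+1}},\ \big(r_n^\kappa\epsilon_2^2\big)^{\frac1{\kappa+2}}\Big\}.\tag{1.1}$$
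For the absolute loss and Sobolev kernels, no method does better. We also give the minimax rate for $\kappa<1$. When the last entry of (1.1) is the smallest, the machine can be polynomially faster than the product of errors, the outcome model alone, and every method that ignores the outcome model.

Earlier risk bounds with products of nuisance errors include those of Foster and Syrgkanis (2023), Kennedy (2023) and, for covariate shift, Lee and Ma (2025). They are based on orthogonal losses, which may be nonconvex. Convexity has been obtained for classification with missing covariates (Liu and Goldberg, 2023). It has also been obtained, through a sieve adjustment, for a class of smooth strongly convex risks (van der Laan, Carone and Luedtke, 2024). Kernel methods with unbounded importance weights were studied by Ma, Pathak and Wainwright (2023) and Gogolashvili et al. (2023) for the quadratic loss, by Feng et al. (2023) for locally strongly convex risks, and by Liu et al. (2026) with estimated weights. These four works do not use an outcome model.

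If $\pi$ is bounded below, complete-data rates already follow by applying Steinwart and Christmann (2008, Chapter 7) to the complete cases. Our advance over that theory concerns distributions without such a bound, where the working models affect the rate.

Several of our ideas have precedents. Hanneke and Kpotufe (2019) optimize one empirical criterion subject to near-optimality of another, in transfer learning with two labeled samples. Minimax theory for given black-box models is due to Balakrishnan, Kennedy and Wasserman (2023), and hiding the missing mechanism in a fine partition goes back to Robins and Ritov (1997). For average treatment effects the product of errors is optimal (Jin and Syrgkanis, 2024). Our results show that prediction behaves differently.

Section 2 fixes notation, Section 3 defines the machine, and Section 4 states the theoretical results. Section 5 discusses limitations. Proofs are in the Appendix.

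## 2. Preliminaries

Let $(M,X,Y)$ have distribution $\mathrm P$. The covariate $X$ lies in a compact set $\mathcal X\subset\mathbb R^d$, and the response $Y\in\mathcal Y\subset\mathbb R$ is seen only if the indicator $M$ equals one. The sample $D$ consists of $n$ independent copies of $(M,X,MY)$, and $\mathbb P_n$ denotes the sample average. Put $\pi(x)=\mathrm P(M=1\mid X=x)$.

**Assumption 2.1.** $M$ and $Y$ are independent given $X$.

The loss $L:\mathcal Y\times\mathbb R\to[0,\infty)$ is convex in its second argument, with $\sup_yL(y,0)<\infty$. For each $T>0$, it is Lipschitz on $[-T,T]$ with a constant $C_L(T)$ that does not depend on $y$. Write $R_L(f)=\mathrm E L(Y,f(X))$, let $R_L^*$ be its infimum over measurable $f$, and put $\mathcal E(f)=R_L(f)-R_L^*$. When $f$ depends on the data, such expectations are over a new observation.

Let $\mathcal H$ be the reproducing kernel Hilbert space of a continuous universal kernel with $k(x,x)\le1$. Then $\inf_{f\in\mathcal H}\mathcal E(f)=0$ (Steinwart and Christmann, 2008, Corollary 5.29). Write $\bar u=\max\{-1,\min(1,u)\}$ and $G=\max\{1,C_L(1)\}$.

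**Condition 2.1.** $L(y,\bar u)\le L(y,u)$ for all $y$ and $u$.

**Remark 2.1.** For $\mathcal Y\subset[-1,1]$ the condition holds for the quadratic, absolute, pinball, Huber and $\varepsilon$-insensitive losses. Every other loss can be brought to this form. For $T\geq 1$, let $B_T=T\max\{1,C_L(T)\}$ and
$$L_T(y,u)=L(y,T\bar u)/B_T+|u-\bar u|.$$
This loss is convex, since the first term has slopes in $[-1,1]$, and it satisfies Condition 2.1 with $G=1$. The $L_T$-excess risk of $\bar f$, multiplied by $B_T$, is the $L$-excess risk of $T\bar f$ over the best rule with values in $[-T,T]$. For the hinge loss, $L_1(y,u)=|y-u|$.

## 3. Convex kernel machines with missing responses

Let $\hat\pi:\mathcal X\to(0,1]$ be a working propensity score, and let $\hat F(\cdot\mid x)$ be a working version of the conditional distribution $F(\cdot\mid x)$ of $Y$. They may be fitted by any method on a separate part of the data, and we condition on them. Define
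$$H(x,u)=\int L(y,u)\,dF(y\mid x),\qquad \hat H(x,u)=\int L(y,u)\,d\hat F(y\mid x).$$

### 3.1. Unbiased augmentation

The usual augmented loss is
$$\frac{M}{\hat\pi(X)}L(Y,u)-\frac{M-\hat\pi(X)}{\hat\pi(X)}\hat H(X,u).\tag{3.1}$$
The next lemma explains why we leave this route.

**Lemma 3.1.** *The loss (3.1) is the only function of $(M,X,MY,u)$ whose conditional mean given $X$ equals $H(X,u)$ whenever $\hat\pi=\pi$ or $\hat F=F$. It is convex for all working models if and only if $L(y,\cdot)-L(y',\cdot)$ is affine for all $y,y'$.*

The same affine condition appears in learning with noisy labels (Natarajan et al., 2013). For real responses it fails for the absolute, pinball, Huber and $\varepsilon$-insensitive losses.

### 3.2. Convex doubly-robust kernel machines

Assume Condition 2.1. Let $f^*(x)$ and $f^{PI}(x)$ be the smallest minimizers over $[-1,1]$ of $H(x,\cdot)$ and $\hat H(x,\cdot)$, respectively. These are the Bayes rule and the plug-in rule. The true and working conditional excess risks are
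$$e(x,u)=H(x,u)-H(x,f^*(x)),\qquad \hat e(x,u)=\hat H(x,u)-\hat H(x,f^{PI}(x)).$$
Both are nonnegative and convex in $u$. Neither increases under clipping, and both are at most $2G$ on $[-1,1]$. We abbreviate $e_f=e(X,f(X))$ and $\hat e_f=\hat e(X,f(X))$, so that $\mathcal E(f)=\mathrm Ee_f$.

Choose a truncation level $c\in(0,1]$, a regularization parameter $\lambda>0$ and a tolerance $t>0$. Put
$$w=\frac{M}{\max\{\hat\pi(X),c\}},\qquad J(f)=\lambda\|f\|_{\mathcal H}^2+\mathbb P_n\,wL(Y,f(X)),\qquad J^*=\min_{f\in\mathcal H}J(f).$$
The minimizer $f^W$ of $J$ is the weighted-complete-case machine. The *convex doubly-robust kernel machine* $\hat f$ is defined in two steps.

1. If $\mathbb P_n\,wL(Y,f^{PI}(X))\le J^*+t$, return $\hat f=f^{PI}$.
2. Otherwise, minimize $n^{-1}\sum_i\zeta_i^2$ over $f\in\mathcal H$ and $\zeta\in[0,\infty)^n$, subject to
$$\Gamma(f,\zeta)\equiv J(f)+\frac1n\sum_{i=1}^n\{\hat e(X_i,f(X_i))-\zeta_i\}_+\le J^*+t.\tag{3.2}$$
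Let $\hat\zeta$ be the optimal vector and let $\tilde f$ minimize $\Gamma(\cdot,\hat\zeta)$. Return $\tilde f$ clipped to $[-1,1]$.

The variable $\zeta_i$ is an allowance for error of the outcome model at $X_i$. The program finds the smallest allowances that are compatible with the complete cases.

### 3.3. The augmentation term

For $s>0$, let $\psi_s(\nu)=\nu^2/(2s)$ if $0\le\nu\le s$, and $\psi_s(\nu)=\nu-s/2$ if $\nu>s$. Let $\psi_0(\nu)=\nu$.

**Lemma 3.2.** *Step 2 is a convex program. The pair $(\tilde f,\hat\zeta)$ exists and is unique, and $\tilde f$ lies in the span of $k(\cdot,X_1),\dots,k(\cdot,X_n)$. For some data-dependent $s\ge0$, the function $\tilde f$ is the ordinary kernel machine, with penalty $\lambda\|f\|_{\mathcal H}^2$, for the nonnegative convex loss*
$$wL(Y,u)+\psi_s\{\hat e(X,u)\}.$$

## 4. Theoretical results

### 4.1. Assumptions, conditions and errors

We measure the error of the outcome model at $x$ by
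$$\Delta(x)=\sup_{u\in\mathbb R}\max\{\hat e(x,u)-2e(x,u),\ e(x,u)-2\hat e(x,u)\}\ge0.$$
With norms taken under the distribution of $X$, define
$$Err_1=\|(1-\pi/\hat\pi)_+\|_2,\qquad Err_2=\|\Delta\|_2 .$$

**Remark 4.1.** For the quadratic loss, $\Delta=2(\hat\mu-\mu)^2$, where $\mu$ and $\hat\mu$ are the means of $F$ and $\hat F$. If $L$ is $1$-Lipschitz in $y$, as the pinball loss is, then $\Delta\le2\sup_u|\hat H-H|$ is at most twice the Wasserstein-1 distance between $\hat F$ and $F$. For any loss $L_T$ of Remark 2.1, $\Delta$ is at most four times their total variation distance. For the hinge loss itself $\Delta$ can be infinite, so the rates below should be applied to its version $L_1$.

The following requirements are used only for learning rates. Let $K\ge1$ and
$$A_2(\lambda)=\inf_{f\in\mathcal H}\{\lambda\|f\|_{\mathcal H}^2+\mathcal E(f)\}.$$

**Assumption 4.1.** $\pi\le K\hat\pi$.

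This holds for every $\hat\pi\ge1/K$, however wrong it is. It also allows accurate working models that approach zero.

**Assumption 4.2.** For some $b>0$ and $\gamma\in(0,1]$, $A_2(\lambda)\le b\lambda^\gamma$ for all $\lambda\in(0,1]$.

**Condition 4.1.** Either $p=1$, which imposes no restriction, or $p\in(0,1)$ and the covering numbers of the unit ball of $\mathcal H$ satisfy $\log\mathcal N(B_{\mathcal H},\|\cdot\|_\infty,\eta)\le a\eta^{-2p}$ for all $\eta>0$.

**Condition 4.2.** For all $|u|\le1$, $\mathrm E[\{L(Y,u)-L(Y,f^*(X))\}^2\mid X]\le V e(X,u)$.

Condition 4.2 is optional. It holds with $V=16$ for the quadratic loss on $\mathcal Y\subset[-1,1]$.

### 4.2. Theoretical results of convex doubly-robust kernel machines

**Theorem 4.1.** *Let Assumption 2.1 hold and fix $c\in(0,1]$. Choose $t_n\to0$ and $\lambda_n$ with $\lambda_n+1/(n\lambda_n)=o(t_n)$. The working models may vary arbitrarily with $n$.*

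*(a) Under Condition 2.1, $\mathcal E(\hat f)\to0$ in probability if either $\pi(X)>0$ almost surely or $Err_2=o_p(t_n)$.*

*(b) Let $L$ be any loss as in Section 2 and let $\inf_x\pi(x)>0$. Compute $\hat f$ with the loss $L_{T_n}$, where $T_n\to\infty$ and $B_{T_n}t_n\to0$. Then $R_L(T_n\hat f)\to R_L^*$ in probability.*

The proof rests on an oracle inequality, Theorem B.1, which also gives the learning rates. From now on $\beta=\gamma/\{\gamma(2-p)+p\}$. The symbol $\lesssim$ hides constants that depend only on $G,a,p,V,K,b,\gamma,\kappa$ and the confidence parameter $\delta\in(0,1)$.

**Corollary 4.1.** *Let Assumptions 2.1, 4.1 and 4.2 and Conditions 2.1 and 4.1 hold. Consider either of the following cases.*

*(a) $\mathrm E\{1/\hat\pi(X)\}\le K$. Put $c=1/n$ and $r=n^{-\beta}$.*

*(b) $\hat\pi\ge1/K$ and Condition 4.2 holds. Put $c=1/K$ and $r=n^{-\gamma/(\gamma+p)}$.*

*Take $\lambda=r^{1/\gamma}$ and $t=Cr$ for a sufficiently large constant $C$. Let $m_*=\mathrm P\{\pi(X)<\hat\pi(X)/2\}$. Then, with probability at least $1-\delta$,*
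$$\mathcal E(\hat f)\lesssim\min\{r,Err_2\}+\min\{m_*,Err_2\sqrt{m_*}\}\lesssim \min\{r,Err_2\}+Err_1\min\{Err_1,Err_2\}.$$

**Remark 4.2.** The second term is zero whenever $\hat\pi\le2\pi$, even if both models are wrong. In contrast, the population minimizer of (3.1) for the quadratic loss has bias $(1-\pi/\hat\pi)(\hat\mu-\mu)$. For that loss, Markov's inequality also gives
$$Err_2\sqrt{m_*}\le8\|1-\pi/\hat\pi\|_4^2\,\|\hat\mu-\mu\|_4^2,$$
so the corollary contains the familiar squared product of $L_4$ errors.

### 4.3. Minimax learning rates

For $\kappa>0$, $\epsilon_1\in[0,1]$ and $\epsilon_2>0$, let $\mathcal M_\kappa(\epsilon_1,\epsilon_2)$ be the set of triples $(\mathrm P,\hat\pi,\hat F)$ that satisfy Assumptions 2.1, 4.1 and 4.2 together with
$$Err_1\le\epsilon_1,\qquad Err_2\le\epsilon_2,\qquad \mathrm P\{\pi(X)\le x\}\le Kx^\kappa\quad(x>0).$$
A learning method is any measurable map from $(D,\hat\pi,\hat F)$ to a prediction rule. With $r_n=n^{-\beta}$ and $\omega_0=\beta(1/\kappa-1)_+$, define
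$$\Psi(\epsilon,\omega)=\min\Big\{\epsilon^2,\ \epsilon\,\epsilon_2,\ r_n^{\frac1{1+\omega}},\ \big(r_n\epsilon_2^{2\omega}\big)^{\frac1{1+2\omega}}\Big\},\qquad \mathfrak r_n=\Psi(1,\omega_0)+\Psi(\epsilon_1,1/\kappa).$$
For $\kappa\ge1$, $\mathfrak r_n$ equals (1.1).

For the lower bounds, $\mathcal X=[0,1]^d$, $\{-1,1\}\subset\mathcal Y\subset[-1,1]$, and $\mathcal H$ is the Sobolev space of order $\alpha>d/2$, scaled so that $k(x,x)\le1$. This space satisfies Condition 4.1 with $p=d/(2\alpha)$ (Edmunds and Triebel, 1996, Section 3.3). We take $K\ge\max(2,2^\kappa)$, and $b$ at least a constant depending on $\mathcal H$ and $\gamma$.

**Theorem 4.2.** *The following statements hold for all $n,\epsilon_1,\epsilon_2$.*

*(a) Let $L$ and $k$ satisfy Conditions 2.1 and 4.1, and let $\kappa\ne1$. There is a choice of $(c,\lambda,t)$ such that, throughout $\mathcal M_\kappa(\epsilon_1,\epsilon_2)$,*
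$$\mathcal E(\hat f)\lesssim\mathfrak r_n\quad\text{with probability at least }1-\delta.$$
*For $\kappa=1$ this holds with an additional factor $\{\log(en)\}^\beta$. For $\kappa\ge1$ the choice does not depend on $\epsilon_1$ or $\epsilon_2$.*

*(b) In the Sobolev setting, let $L(y,u)=|y-u|$ and $\kappa>0$. For every learning method there is a triple in $\mathcal M_\kappa(\epsilon_1,\epsilon_2)$ under which its excess risk is at least $c_0\mathfrak r_n$ with probability at least $1/9$. Here $c_0>0$ is a numerical constant.*

*(c) In the Sobolev setting, let $L$ be the quadratic loss. For every learning method there is a triple that satisfies the assumptions of Corollary 4.1(b), with $Err_1\le\epsilon_1$ and $Err_2\le\epsilon_2$, under which its excess risk is at least*
$$c_0\big[\min\{n^{-\gamma/(\gamma+p)},\epsilon_2\}+\epsilon_1\min\{\epsilon_1,\epsilon_2\}\big]$$
*with probability at least $1/9$.*

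The first summand of $\mathfrak r_n$ is the rate for a known propensity score, and the second is the price of modeling it.

As an example, take $\gamma=1$, $\kappa=2$, $\epsilon_1=1$ and $\epsilon_2=n^{-1/4}$. The product of errors and the guarantee for the plug-in rule are both $n^{-1/4}$. A method that ignores $\hat F$ is subject to part (b) with $\epsilon_2=1$, so it cannot beat $n^{-1/3}$. The proposed machine attains $n^{-3/8}$, and this is optimal.

## 5. Conclusion and discussion

We gave a convex doubly-robust kernel machine for general convex losses and showed that its dependence on the two working models is minimax optimal. The gain over the product of errors comes from comparing with the Bayes rule. Conditional excess risks are then nonnegative, so the weights only need to have the right order of magnitude.

For the same reason, the oracle inequality has a leading constant larger than one, and it does not address the best predictor in a fixed misspecified class. Our bounds use norms of the two errors, and do not imply bounds in which the errors are multiplied pointwise, such as those of Kennedy (2023). The tuning for the rates requires $\gamma$ and bounds on the constants in the assumptions. For $\kappa<1$ our optimal tuning also uses $\epsilon_1$ and $\epsilon_2$, and for $\kappa=1$ a logarithmic gap remains. We have not studied the method numerically.

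## Appendix A. Calculations in Section 3

### A.1. Proof of Lemma 3.1

Fix $x$. Let $\ell_0(u)$ and $\ell_1(y,u)$ be the values of a candidate loss for $M=0$ and $M=1$. Unbiasedness for $F=\hat F$ and two different values of $\pi$ gives $\ell_0=\hat H$. Unbiasedness for $\pi=\hat\pi$ and $F$ a point mass at $y$ gives
$$\hat\pi\ell_1(y,\cdot)=L(y,\cdot)-(1-\hat\pi)\hat H.$$
This is (3.1). Conversely, (3.1) has conditional mean $H+(1-\pi/\hat\pi)(\hat H-H)$.

Suppose (3.1) is always convex. Take $\hat F$ to be a point mass at $y'$ and let $\hat\pi\to0$. Then $L(y,\cdot)-L(y',\cdot)$ is convex, and by symmetry it is affine. Conversely, if all these differences are affine, then (3.1) is $L(y',\cdot)$ plus an affine function. ∎

### A.2. Proof of Lemma 3.2

The function $\Gamma$ is jointly convex and continuous. Projecting $f$ on the span of the $k(\cdot,X_i)$ preserves its sample values and does not increase its norm, so the problem is finite-dimensional. The pair $f=f^W$, $\zeta_i=\hat e(X_i,f^W(X_i))$ is strictly feasible. Feasible $f$ are bounded and the objective is coercive in $\zeta$, so a solution exists. Strict convexity gives uniqueness of $\hat\zeta$, and then of $\tilde f$.

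By strict feasibility there is a Lagrange multiplier $s\ge0$ such that $(\tilde f,\hat\zeta)$ minimizes $(2n)^{-1}\sum_i\zeta_i^2+s\Gamma(f,\zeta)$. If $s=0$, then $\hat\zeta=0$ and the claim is the definition of $\tilde f$. If $s>0$, divide by $s$ and use
$$\min_{\zeta\ge0}\{\zeta^2/(2s)+(\nu-\zeta)_+\}=\psi_s(\nu).$$
The resulting loss is convex because $\psi_s$ is convex and nondecreasing. ∎

## Appendix B. Proofs of theoretical results

### B.1. A deviation bound

Let Assumption 2.1 and Conditions 2.1 and 4.1 hold. Put $\rho=\pi/\max(\hat\pi,c)$, so that $\rho(X)=\mathrm E(w\mid X)$ and $\pi\le\rho\le1/c$. Fix any $v\ge\max\{1,\mathrm Ew^2\}$ and define
$$S=\Big(\frac{v}{n\lambda^p}\Big)^{\frac1{2-p}}\quad\text{(general case)},\qquad S=\frac{v^pc^{p-1}}{n\lambda^p}\quad\text{(fast case)}.$$
The fast case may be used under Condition 4.2. In Sections B.1 and B.2, constants depend only on $G,a,p$ and, in the fast case, $V$.

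The next lemma is a localization argument in the style of Bartlett, Bousquet and Mendelson (2005).

**Lemma B.1.** *Write $O$ for one observation. Let $W=W(O)$ satisfy $0\le W\le1/c$ and $\mathrm EW^2\le v$. Let $\phi(O,\cdot)$ be $G$-Lipschitz on $[-1,1]$ with $|\phi|\le2G$. Put $h_f=W\phi(O,\bar f(X))$, and suppose that $\mathrm Eh_f\ge0$ for all $f\in\mathcal H$. In the fast case suppose also that $\mathrm Eh_f^2\le c^{-1}\max(V,2G)\,\mathrm Eh_f$. Let $\Omega(f)=\lambda\|f\|_{\mathcal H}^2+\mathrm Eh_f$. For every $z\ge\lambda+S$, with probability at least $1-C_1\sqrt{S/z}$,*
$$|\mathbb P_nh_f-\mathrm Eh_f|\le\tfrac12\{\Omega(f)+z\}\quad\text{for all }f\in\mathcal H.$$

*Proof.* Let $\xi_i$ be independent random signs. For a class of functions write $\hat{\mathfrak R}=\mathrm E_\xi\sup_h|n^{-1}\sum_i\xi_ih(O_i)|$, $\mathfrak R=\mathrm E\hat{\mathfrak R}$ and $\hat\sigma^2=\sup_h\mathbb P_nh^2$. We use three standard facts (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8; Ledoux and Talagrand, 1991, Theorem 4.12).

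- Symmetrization: $\mathrm E\sup_h|\mathbb P_nh-\mathrm Eh|\le2\mathfrak R$.
- Chaining: $\hat{\mathfrak R}\le Cn^{-1/2}\int_0^{\hat\sigma}\{1+\log\mathcal N(\eta)\}^{1/2}d\eta$, with covering numbers in $L_2(\mathbb P_n)$.
- Contraction: applying to each coordinate a $C'$-Lipschitz map that vanishes at zero multiplies $\hat{\mathfrak R}$ by at most $2C'$.

Consider the class $\{h_f:\Omega(f)\le z\}$, with suprema equal to zero if it is empty. Here $\|f\|_{\mathcal H}\le B\equiv\sqrt{z/\lambda}$, and $B\ge1$. With $\hat v=\mathbb P_nW^2$, we claim that
$$\hat{\mathfrak R}\le Cn^{-1/2}(B\sqrt{\hat v})^p\hat\sigma^{1-p}.\tag{B.1}$$

For $p<1$, the $L_2(\mathbb P_n)$ distance between $h_f$ and $h_g$ is at most $G\sqrt{\hat v}\|f-g\|_\infty$. Hence $\log\mathcal N(\eta)\le a(2GB\sqrt{\hat v}/\eta)^{2p}$. Chaining and $\hat\sigma\le2GB\sqrt{\hat v}$ give (B.1).

For $p=1$, the function $h_0$ contributes at most $2G\sqrt{\hat v/n}$. The difference $h_f(O_i)-h_0(O_i)$ is a $G$-Lipschitz function of $W_if(X_i)$ that vanishes at zero. By contraction it contributes at most
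$$2GB\,\mathrm E_\xi\Big\|n^{-1}\sum_i\xi_iW_ik(\cdot,X_i)\Big\|_{\mathcal H}\le2GB\sqrt{\hat v/n}.$$
This proves (B.1). Hölder's inequality now gives
$$\mathfrak R\le Cn^{-1/2}(zv/\lambda)^{p/2}(\mathrm E\hat\sigma^2)^{(1-p)/2}.$$

In the general case $\mathrm E\hat\sigma^2\le4G^2v$, so $\mathfrak R\le CS^{1-p/2}z^{p/2}\le C\sqrt{Sz}$. In the fast case, use $|h_f|\le2G/c$ and apply symmetrization and contraction to $h_f^2$. This gives $\mathrm E\hat\sigma^2\le C(z+\mathfrak R)/c$. Thus $\mathfrak R\le C\sqrt{S(z+\mathfrak R)}$, and again $\mathfrak R\le C\sqrt{Sz}$ because $S\le z$.

Apply this bound at the levels $4^jz$, $j\geq 0$:
$$\mathrm E\sup_{f\in\mathcal H}\frac{|\mathbb P_nh_f-\mathrm Eh_f|}{\Omega(f)+z}\le\sum_{j\ge0}\frac{C\sqrt{4^jSz}}{4^{j-1}z}=8C\sqrt{S/z}.$$
Markov's inequality completes the proof. ∎

### B.2. Oracle inequality for convex doubly-robust kernel machines

Define $m(\tau)=\mathrm P\{\rho(X)<\tau\}$ and
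$$A_\rho(\lambda)=\inf_{f\in\mathcal H}\big[\lambda\|f\|_{\mathcal H}^2+\mathrm E\{(1+\rho)e_f\}\big]\le(1+\|\rho\|_\infty)A_2(\lambda).$$

**Theorem B.1.** *There is a constant $C_0$ with the following property. For $\delta\in(0,1)$ put*
$$z_0=C_0\delta^{-2}(\lambda+S),\qquad z=C_0\delta^{-2}\{A_\rho(\lambda)+\lambda+S\}.$$
*Each statement below holds with probability at least $1-\delta$.*

*(i) $\mathrm E(\rho e_{\hat f})\le2t+5z$.*

*(ii) If $t\ge3z$ and $\tau\in(0,1]$ is fixed, then*
$$\mathcal E(\hat f)\le\frac{20t}{\tau}+\min\Big\{2G\,m(\tau),\ 9\,Err_2\sqrt{m(\tau)/\delta}\Big\}.$$

*(iii) If $t\ge2z_0$ and $t\ge3\mathrm E(\rho\Delta)$, then $\hat f=f^{PI}$ and $\mathcal E(\hat f)\le Err_2$.*

*(iv) If $t\ge3z$, then $\mathcal E(\hat f)\le(60\|\rho\|_\infty+9\delta^{-1/2})Err_2$.*

*Proof.* Take $C_0\ge\max(10,25C_1^2)$. Put
$$h_f=w\{L(Y,\bar f(X))-L(Y,f^*(X))\},\qquad\Lambda=\mathbb P_n\,wL(Y,f^*(X)).$$
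By Assumption 2.1, $\mathrm Eh_f=\mathrm E(\rho e_{\bar f})\ge0$. Under Condition 4.2, $\mathrm Eh_f^2\le(V/c)\mathrm Eh_f$. Let $\mathcal A_1$ be the event of Lemma B.1 for this class, and let $\Omega$ refer to this class.

Apply the lemma also to the single function $h^{PI}=h_{f^{PI}}$, with $\phi$ constant in its second argument and $f=0$. This gives an event $\mathcal A_2$ on which
$$|\mathbb P_nh^{PI}-\mathrm Eh^{PI}|\le\tfrac12(\mathrm Eh^{PI}+z).$$

Choose a nonrandom $f_0\in\mathcal H$ with $\lambda\|f_0\|_{\mathcal H}^2+\mathrm E\{(1+\rho)e_{f_0}\}\le A_\rho(\lambda)+\lambda$. The variable
$$U=w\{L(Y,f_0(X))-L(Y,\bar f_0(X))\}+2e_{f_0}$$
is nonnegative, with mean at most $2\{A_\rho(\lambda)+\lambda\}$. Let $\mathcal A_3=\{\mathbb P_nU\le z\}$. Each of the three events fails with probability at most $\delta/5$. We work on their intersection.

*Part (i).* By Condition 2.1 and $\mathcal A_1$, for every $f\in\mathcal H$,
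$$J(f)-\Lambda\ge\lambda\|f\|_{\mathcal H}^2+\mathbb P_nh_f\ge\tfrac12\Omega(f)-\tfrac12z.\tag{B.2}$$
In particular $J^*\ge\Lambda-z/2$. Since $\Omega(f_0)\le z/3$,
$$J(f_0)+2\mathbb P_ne_{f_0}-\Lambda=\lambda\|f_0\|_{\mathcal H}^2+\mathbb P_nh_{f_0}+\mathbb P_nU\le\tfrac32\Omega(f_0)+\tfrac12z+z\le2z.\tag{B.3}$$
Hence $J^*\le\Lambda+2z$.

If Step 1 returns, then $\mathbb P_nh^{PI}\le2z+t$, and $\mathcal A_2$ gives $\mathrm Eh^{PI}\le2t+5z$. Otherwise $J(\tilde f)\le J^*+t$, and (B.2) gives
$$\Omega(\tilde f)\le2t+5z.\tag{B.4}$$
This proves (i).

*Part (ii).* Let $\mathcal B=\{\rho<\tau\}$ and $m=m(\tau)$. By (i), $\mathrm E(e_{\hat f}1_{\mathcal B^c})\le4t/\tau$. Also $\mathrm E(e_{\hat f}1_{\mathcal B})\le2Gm$. It remains to prove the second bound in the minimum, for which we may assume $m>0$ and $Err_2<\infty$.

Put $\epsilon=Err_2\sqrt{5/\delta}$ and $s=t+\epsilon/\sqrt m$. Let $\mathcal A_4=\{\mathbb P_n\Delta^2\le\epsilon^2\}$. Let $\mathcal A_5$ be the event of Lemma B.1 for $W=1$ and the functions $q_f=(\hat e_{\bar f}-s)_+$. The lemma applies in both cases because $0\le q_f\le2G$. Each of these two events fails with probability at most $\delta/5$, and we assume that both occur.

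Suppose that Step 2 is used. By the definition of $\Delta$, $(\hat e_{f_0}-\Delta)_+\le2e_{f_0}$. So (B.3) and $J^*\ge\Lambda-z/2$ give
$$\Gamma\big(f_0,(\Delta(X_i))_{i\le n}\big)\le\Lambda+2z\le J^*+\tfrac52z\le J^*+t.$$
Thus the true errors of the outcome model are feasible allowances. Consequently $n^{-1}\sum_i\hat\zeta_i^2\le\epsilon^2$.

Since $J(\tilde f)\ge J^*$, the average of the positive parts in (3.2) is at most $t$. Clipping does not increase $\hat e$, and $(\zeta-s)_+\le\zeta^2/(4s)$. Therefore
$$\mathbb P_nq_{\tilde f}\le t+\epsilon^2/(4s).$$
By $\mathcal A_5$ and (B.4),
$$\mathrm E(\hat e_{\hat f}-s)_+\le2\mathbb P_nq_{\tilde f}+\lambda\|\tilde f\|_{\mathcal H}^2+z\le7t+\epsilon^2/(2s).$$
If Step 1 returns, then $\hat e_{\hat f}=0$ and the same final bound holds.

In either case, $e\le2\hat e+\Delta$ and the Cauchy–Schwarz inequality give
$$\mathrm E(e_{\hat f}1_{\mathcal B})\le2sm+14t+\epsilon^2/s+Err_2\sqrt m\le16t+4\epsilon\sqrt m .$$
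Since $4\sqrt5<9$, part (ii) follows.

*Part (iii).* Use only $\mathcal A_1$ and $\mathcal A_2$, with $z_0$ in place of $z$. Since $\hat e_{f^{PI}}=0$, we have $e_{f^{PI}}\le\Delta$. By $\mathcal A_2$ and (B.2),
$$\mathbb P_nh^{PI}\le\tfrac32\mathrm E(\rho\Delta)+\tfrac12z_0\le t-\tfrac12z_0\le J^*-\Lambda+t.$$
So Step 1 returns, and $\mathcal E(\hat f)\le\mathrm E\Delta\le Err_2$.

*Part (iv).* If $t\ge3\|\rho\|_\infty Err_2$, use (iii). Otherwise use (ii) with $\tau=1$. ∎

### B.3. Proof of Theorem 4.1

Use the general case with $p=1$ and $v=c^{-2}$. Then $z_0=o(t_n)$ for each fixed $\delta$.

(a) Universality gives $A_\rho(\lambda_n)\le(1+1/c)A_2(\lambda_n)\to0$. Since $\rho\ge\pi$, Theorem B.1(i) shows that $\mathrm E(\pi e_{\hat f})\to0$ in probability. For every $x>0$,
$$\mathcal E(\hat f)\le x^{-1}\mathrm E(\pi e_{\hat f})+2G\,\mathrm P\{\pi(X)<x\}.$$
This proves the claim when $\pi(X)>0$ almost surely. If instead $Err_2=o_p(t_n)$, then $\mathrm E(\rho\Delta)\le Err_2/c=o_p(t_n)$ and Theorem B.1(iii) applies.

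(b) For the losses $L_{T_n}$ we have $G=1$, so $C_0$ does not depend on $n$. Fix $f\in\mathcal H$, and let $n$ be so large that $T_n\ge\max(1,\|f\|_\infty)$. Inserting $f/T_n$ in the definition of $A_\rho$ gives
$$B_{T_n}A_\rho(\lambda_n)\le B_{T_n}\lambda_n\|f\|_{\mathcal H}^2+(1+1/c)\{R_L(f)-R_L^*\}.$$
By Theorem B.1(i) and Remark 2.1, with probability at least $1-\delta$,
$$\inf_x\pi(x)\,\{R_L(T_n\hat f)-R_L(f)\}\le o(1)+5C_0\delta^{-2}(1+1/c)\{R_L(f)-R_L^*\}.$$
By universality, $R_L(f)-R_L^*$ can be made arbitrarily small. ∎

### B.4. Proof of Corollary 4.1

Assumption 4.1 gives $\rho\le K$, so $A_\rho(\lambda)+\lambda\lesssim\lambda^\gamma=r$. In both cases $\mathrm Ew^2\le K\,\mathrm E(1/\hat\pi)\le K^2$. Substituting $\lambda=r^{1/\gamma}$ shows that $S\lesssim r$, using the general case for (a) and the fast case for (b). Hence $t\ge3z$ for large $C$.

The set $\{\rho<1/2\}$ is contained in $\{\pi<\hat\pi/2\}\cup\{\hat\pi<c\}$. The last event has probability at most $K/n\le Kr$ in case (a), and is empty in case (b). Apply whichever of Theorem B.1(ii), with $\tau=1/2$, and Theorem B.1(iv) gives the smaller bound. Finally, $m_*\le4Err_1^2$ by Markov's inequality. ∎

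### B.5. Proof of Theorem 4.2(a)

Put $\Phi(m)=\min\{m,\epsilon_2\sqrt m\}$ for $m\ge0$. This function is increasing and concave, with $\Phi(0)=0$. For $\omega\ge0$, the equation $\Phi(m)=r_nm^{-\omega}$ has the unique solution
$$m_{[\omega]}=\max\big\{r_n^{1/(1+\omega)},\ (r_n/\epsilon_2)^{2/(1+2\omega)}\big\}.$$
Substitution gives
$$\Psi(\epsilon,\omega)=\Phi(\min\{\epsilon^2,m_{[\omega]}\}).\tag{B.5}$$
Write $m_0=m_{[\omega_0]}$ and $m_1=m_{[1/\kappa]}$.

By Assumption 4.1, $\max(\hat\pi,c)\ge\max(\pi,c)/K$. Hence
$$\mathrm Ew^2\le K^2\,\mathrm E\frac1{\max(\pi,c)}=K^2\Big[1+\int_c^1\frac{\mathrm P\{\pi(X)\le x\}}{x^2}\,dx\Big]\lesssim v_c,$$
where $v_c=1$ for $\kappa>1$, $v_c=\log(e/c)$ for $\kappa=1$, and $v_c=c^{\kappa-1}$ for $\kappa<1$.

Whenever $v_c\le n$, take $\lambda=(v_c/n)^{\beta/\gamma}$ and $t=C(v_c/n)^\beta$. As in Section B.4, $t\ge3z$ for large $C$. So for each fixed $\tau\in(0,1]$, with probability at least $1-\delta$,
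$$\mathcal E(\hat f)\lesssim\min\big\{\epsilon_2,\ \tau^{-1}(v_c/n)^\beta+\Phi(m(\tau))\big\}.\tag{B.6}$$
Moreover, $\rho\ge\pi$ and $\{\rho<1/2\}\subset\{\pi<\hat\pi/2\}\cup\{\pi<c\}$. Therefore
$$m(\tau)\le K\tau^\kappa,\qquad m(1/2)\le4\epsilon_1^2+Kc^\kappa.$$

*Case 1: $\kappa\ge1$.* Take $c=1/n$, and first let $\kappa>1$. With $\tau=1/2$, (B.6) is of order at most $\min\{r_n,\epsilon_2\}+\Phi(\epsilon_1^2)$. If $m_1\le\epsilon_1^2$, the choice $\tau=m_1^{1/\kappa}$ gives instead the bound $\Phi(m_1)$. The claim follows from (B.5). The parameter $\tau$ enters only the analysis, so the tuning does not depend on $\epsilon_1$ or $\epsilon_2$. For $\kappa=1$ the same choices lose at most the factor $v_c^\beta=\{\log(en)\}^\beta$.

*Case 2: $\kappa<1$.* There are three possibilities.

- If $m_1\le\epsilon_1^2$, take $c=1$ and $\tau=m_1^{1/\kappa}$. The bound is of order $\Phi(m_1)=\Psi(\epsilon_1,1/\kappa)$.
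- If $m_1>\epsilon_1^2$ and $m_0\le1$, take $c=m_0^{1/\kappa}$ and $\tau=1/2$. Then $(v_c/n)^\beta=r_nm_0^{-\omega_0}=\Phi(m_0)\le1$. The bound is of order $\Phi(m_0)+\Phi(\epsilon_1^2)=\mathfrak r_n$.
- If $m_1>\epsilon_1^2$ and $m_0>1$, then $\Phi(1)<r_n\le1$, so $\Psi(1,\omega_0)=\Phi(1)=\epsilon_2$. Take $c=1$ and use the first entry of (B.6). ∎

### B.6. Proof of Theorem 4.2(b) and (c)

It suffices to prove a lower bound for each summand separately. Let $g$ be the output of a learning method. Clipping can only help, so assume $|g|\le1$.

Throughout, $Y\in\{-1,1\}$ has conditional mean $\mu(X)$, and $\hat F$ is uniform on $\{-1,1\}$. For the absolute loss,
$$e(x,u)=|\mu(x)|-\mu(x)\bar u+|u-\bar u|,\qquad \hat e(x,u)=|u-\bar u|,\qquad\Delta=2|\mu|.$$

**Common ingredients.** Given $N\geq 1$, divide $[0,1]^d$ into $\lceil(N+1)^{1/d}\rceil^d$ equal cubes and select $N+1$ of them. Let the cells $Q_0,\dots,Q_N$ be the concentric cubes of half the side length. In every construction $X$ is supported on the cells and is uniform within each cell. Let $g_j$ be the average of $g$ over $Q_j$.

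By translating and scaling one smooth function, choose $0\le\varphi_j\le1$ that equals one on $Q_j$ and is supported inside the corresponding cube. For $\xi\in\{-1,1\}^N$ put $f_\xi=\sum_{j=1}^N\xi_j\varphi_j$. Then
$$\|f_\xi\|_{\mathcal H}^2\le CN^{2\alpha/d}=CN^{1/p}.$$
For integer $\alpha$ this follows by differentiation, since the supports are disjoint. For other $\alpha$ it follows by interpolation between the orders $0$ and $\lceil\alpha\rceil$.

We use the following three facts.

(F1) For $0<\nu\le1$ we have $\min\{\nu,\lambda\nu^{1-1/\gamma}\}\le\lambda^\gamma$, by taking a weighted geometric mean. Also, $N_\nu=\lceil\nu^{-p(1-\gamma)/\gamma}\rceil$ satisfies $N_\nu^{1/p}\le2^{1/p}\nu^{1-1/\gamma}$ and $\nu^2/N_\nu\le\nu^{1/\beta}$.

(F2) The Kullback–Leibler divergence between two sign variables with means $\nu$ and $-\nu$ is at most $4\nu^2$ for $0\le\nu\le1/2$. Suppose $\xi$ is uniform and changing one sign changes the law of $D$ by divergence at most $1/25$. Then Pinsker's inequality gives $\mathrm E(\xi_jg_j)\le\sqrt{1/50}<0.15$, with the expectation over $\xi$ and $D$.

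(F3) A variable with values in $[0,2]$ and mean at least $0.4$ is at least $1/5$ with probability at least $1/9$.

**The first summand in (b).** Let $m=1$ if $\kappa\ge1$, and $m=\min(1,m_0)$ otherwise. Put
$$\theta=m^{1/\kappa},\qquad\ell=\tfrac1{10}\min\big\{\Phi(m),\ (m/(\theta n))^\beta\big\}=\tfrac1{10}\Psi(1,\omega_0),\qquad N=N_\ell .$$
Give $Q_0$ mass $1-m$, and set $\pi=\hat\pi=1$ and $\mu=0$ there. Give each other cell $Q_j$ mass $m/N$, and set $\pi=\hat\pi=\theta$ and $\mu=\xi_j\ell/m$ there.

The tail condition and Assumption 4.1 hold. We have $Err_1=0$ and $Err_2=2\ell/\sqrt m\le\epsilon_2$. The zero function has excess risk $\ell$, and $f_\xi$ is a Bayes rule. Thus
$$A_2(\lambda)\le\min\{\ell,C\lambda\ell^{1-1/\gamma}\}\le b\lambda^\gamma$$
by (F1). So all these triples belong to the class.

Since $\beta\le1/2$, changing one sign gives divergence at most
$$n\,\frac{m\theta}{N}\,\frac{4\ell^2}{m^2}\le\frac{4n\theta}{m}\,\ell^{1/\beta}\le\frac1{25}.$$
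The excess risk is $\ell N^{-1}\sum_j(1-\xi_jg_j)$. By (F2) and (F3), it is at least $\ell/5$ with probability at least $1/9$ when $\xi$ is uniform. The same is therefore true for some fixed $\xi$.

**The second summand in (b).** Assume $\epsilon_1>0$, and let $m'=\min(\epsilon_1^2,m_1)$. Choose a rational $m\in[m'/4,m'/2]$ and put
$$\theta=m^{1/\kappa},\qquad\ell=\Phi(m)/10,\qquad\nu=\theta\ell,\qquad N=N_\nu .$$
Then $\ell\ge\Psi(\epsilon_1,1/\kappa)/40$. Since $m\le m_1$, we also have $\nu\le r_n/10$. Give each of $Q_1,\dots,Q_N$ mass $1/N$, and let $\hat\pi\equiv1/2$.

Divide each cell into $I$ pieces of equal volume, where $mI$ is an integer. Independently in each cell, mark a uniformly chosen set of $mI$ pieces. Draw independent uniform signs $\xi_0,\xi_1,\dots,\xi_N$. On $Q_j$ define $\pi$ and $\mu$ as follows.

| Location | $\pi$ | $\mu$ |
|---|---|---|
| $\xi_j=\xi_0$, marked piece | $\theta/2$ | $\xi_j\ell/m$ |
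| $\xi_j=\xi_0$, unmarked piece | $(1-m\theta)/\{2(1-m)\}$ | $0$ |
| $\xi_j\ne\xi_0$ | $1/2$ | $\xi_j\nu$ |

A wrong prediction costs about $\ell$ per unit mass in cells with $\xi_j=\xi_0$, and only about $\nu$ in the others. The values are chosen so that the sample cannot tell the two kinds of cell apart.

We first check that every realization belongs to the class. Since $m\le1/2$, the propensity in the second row lies in $[1/2,1]$. Hence $\pi\le2\hat\pi$, $Err_1^2\le m\le\epsilon_1^2$, and $\mathrm P\{\pi(X)\le x\}\le(2x)^\kappa$. Also
$$Err_2^2\le4\max(\ell^2/m,\nu^2)\le\epsilon_2^2.$$
The constant function $\xi_0$ has bounded norm and excess risk at most $2\nu$, while $f_\xi$ is a Bayes rule. By (F1), for $\lambda\le1$,
$$A_2(\lambda)\le\min\{C\lambda+2\nu,\ C\lambda\nu^{1-1/\gamma}\}\le b\lambda^\gamma .$$

Let $X_0$ be a new covariate and let $j_0$ be the index of its cell. For $0\le i\le n$, let $Z_i$ indicate that $X_i$ lies in a marked piece. Keeping only the first row of the table gives $\mathcal E(g)\ge\ell U$, where
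$$U=m^{-1}\,\mathrm E_{X_0}\big[1\{\xi_{j_0}=\xi_0\}\,Z_0\,\{1-\xi_{j_0}g(X_0)\}\big]\in[0,2].$$

Now let $I\to\infty$ with $n$ fixed. With probability tending to one, $X_0,\dots,X_n$ lie in distinct pieces. Their marks are then sampled without replacement within each cell. So the law of $(X_i,Z_i)_{0\le i\le n}$ converges in total variation to the law under which the $Z_i$ are independent Bernoulli$(m)$ variables, independent of the covariates. The signs are independent of these variables, and the conditional law of $(M_i,M_iY_i)$ given $X_i$, $Z_i$ and the signs does not depend on $I$. Hence the whole joint law converges in total variation.

In the limit, average over $Z_i$ for $1\le i\le n$. In both kinds of cell, the mean of $\pi$ is $1/2$ and the mean of $\pi\mu$ is $\xi_j\nu/2$. Thus, given the signs, the observations are independent and, for $x\in Q_j$,
$$\mathrm P(M=1,Y=y\mid X=x)=\frac{1+y\,\xi_j\nu}{4},\qquad y=\pm1.$$
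This law does not involve $\xi_0$. So in the limit $\xi_0$, $Z_0$, $X_0$ and $(\xi_1,\dots,\xi_N,D)$ are independent.

Changing one sign gives divergence at most $2n\nu^2/N\le2n\nu^{1/\beta}\le1/25$. By (F2), the mean of $U$ converges to
$$\frac1{2N}\sum_{j=1}^N\{1-\mathrm E(\xi_jg_j)\}\ge0.425 .$$
For some finite $I$ the mean is therefore at least $0.4$. By (F3), some realization of the signs and marks gives $\mathcal E(g)\ge\ell/5$ with probability at least $1/9$. This proves (b).

**Part (c).** Let $\hat\pi\equiv1$. Give $Q_0$ mass $1-m$, with $\pi=1$ and $\mu=0$ there. Give each other cell mass $m/N$ and mean $\mu=\xi_j\nu$, where $\nu=\sqrt{\ell/m}$. For the quadratic loss $Err_2=2\ell/\sqrt m$, the zero function has excess risk $\ell$, and $\nu f_\xi$ is a Bayes rule. We make two choices.

- Take $m=1$, $\pi\equiv1$, $\ell=\min\{\epsilon_2,n^{-\gamma/(\gamma+p)}\}/100$ and $N=\lceil\ell^{-p/\gamma}\rceil$. Then $Err_1=0$ and $\|\nu f_\xi\|_{\mathcal H}^2\le C\ell^{1-1/\gamma}$, so Assumption 4.2 holds by (F1). Changing one sign gives divergence at most $4n\ell/N\le1/25$.
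- If $\epsilon_1>0$, take $m=\epsilon_1^2$, $N=1$, $\pi=0$ on $Q_1$, and $\ell=\Phi(m)/100$. Then $Err_1=\epsilon_1$ and $A_2(\lambda)\le C\lambda$. The law of $D$ does not depend on $\xi_1$.

In both cases $Err_2\le\epsilon_2$ and $\nu\le1/10$. Now let $g_j$ be the average over $Q_j$ of $g/\nu$ clipped to $[-1,1]$. By Jensen's inequality,
$$\mathcal E(g)\ge\ell\,\Big\{N^{-1}\sum_{j=1}^N(1-\xi_jg_j)\Big\}^2 .$$
By (F2) and (F3), for some $\xi$ this is at least $\ell/25$ with probability at least $1/9$. The two choices give the two summands in (c). ∎
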